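# FINITE TERMINATION OF THE SHRINKING PROJECTION METHOD WITH ALLOWABLE RANGES IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The shrinking projection method with allowable ranges either stops at a zero of a maximal monotone operator or generates an infinite convergent sequence. We characterize the operators with a zero for which it must stop, whatever the initial points, the positive parameters bounded away from zero, and the choices in the allowable ranges. The criterion holds for resolvents of type (P) in every reflexive, smooth, and strictly convex Banach space with the Kadec–Klee property. In $\ell_p^d$ with $d\ge2$ and $1<p<\infty$, it is valid for type (Q) exactly when $p\ge2$, and for type (R) exactly when $p\le2$. In particular, the method of type (P) solves matrix games and solvable primal–dual linear programs in finitely many steps.

**KEYWORDS:** Shrinking projection method, allowable range, finite termination, maximal monotone operator, weak sharp minima

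**AMS Subject Classification:** 47H05, 47J25, 90C25.

## 1. Introduction

The shrinking projection method of Takahashi, Takeuchi, and Kubota [14] projects one fixed point onto a decreasing sequence of convex sets. In 2019, Takeuchi [15] allowed the next point to be chosen freely in a set called the allowable range. In 2025, Ibaraki [4] extended this scheme to mappings of types (Q) and (R), and Ibaraki and Kajiba [5] proved the following theorem for the zero point problem.

**Theorem 1.1** ([5, Theorem 3.3]). *Let $E$ be a reflexive, smooth, and strictly convex Banach space with the Kadec–Klee property. Let $A\subset E\times E^*$ be maximal monotone with $Z:=A^{-1}0\ne\emptyset$, and let $r_n>0$ satisfy $\liminf_n r_n>0$. Starting from $x_0,u_1\in E$ and $C_1=D_1=E$, put*

$$\begin{aligned}
y_n&=(I+r_nJ^{-1}A)^{-1}u_n,\\
C_{n+1}&=\{v\in C_n:\langle y_n-v,J(u_n-y_n)\rangle\ge0\},\qquad x_{n+1}=P_{C_{n+1}}x_0,\\
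D_{n+1}&=\{v\in C_n:\|x_0-v\|\le\|x_0-x_{n+1}\|,\ v\ne u_n\},
\end{aligned}$$

*and choose $u_{n+1}\in D_{n+1}$. Then one of the following occurs.*

- (i) *No $D_n$ is empty, and $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_Zx_0$.*
- (ii) *Some $D_k$ is empty, so that the procedure is stopped, and $u_{k-1}\in Z$.*

They illustrate (i) by $Ax=x$ and (ii) by $A=\partial|\cdot|$ on the real line. These examples raise a question: *for which operators is (ii) unavoidable?* We call a realization of the procedure a *run*, and $x_0$ its *anchor*. The procedure is *always stopped* if every run is stopped, for every anchor and every $\{r_n\}$ as above.

Finite termination has long been studied for the proximal point algorithm. Rockafellar [12] obtained it when $0\in\operatorname{int}Az$ for some $z$, and for polyhedral convex minimization. Ferris [3] obtained it for weak sharp minima; see also [2]. Matsushita and Xu gave a sufficient condition in Banach spaces [10] and treated weakly sharp variational inequalities [11]. Affine operators are considered in connection with Anderson acceleration in [7]. As far as we know, no criterion has been given for the alternative in Theorem 1.1. Example 7.1 shows that it cannot be inferred from the proximal point algorithm, since either method may terminate when the other does not.

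We prove that the procedure of Theorem 1.1 is always stopped if and only if every $z\in Z$ satisfies the following condition.

> **(T)** The equality $\langle y-z,a\rangle=0$ holds for all $(y,a)\in A$ in some norm neighborhood of $(z,0)$, and the normal cone of $Z$ at $z$ spans a finite-dimensional space.

In finite dimensions the number of steps is then bounded independently of the choices of $u_n$. For subdifferentials, and for operators with a unique zero, a single parameter sequence already decides the matter. We next treat types (Q) and (R) in $\ell_p^d$, where the answer depends on $p$. We close with applications and examples.

## 2. Preliminaries

Throughout, $E$, $A$, and $Z$ are as in Theorem 1.1, and $E$ is real. Convergence means norm convergence. We use the following standard facts; see [5, 13].

- The duality mapping $J$ is bijective, strictly monotone, and norm-to-weak continuous, and $J^{-1}$ is norm continuous.
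- For a nonempty closed convex set $C$ and $z\in C$, we have $z=P_Cx$ if and only if $\langle v-z,J(x-z)\rangle\le0$ for all $v\in C$.
- The graph of $A$ is closed, and $Z$ is closed and convex.
- If $\dim E<\infty$ and $\|e\|=1$, then
$$\|e-w\|=1-\langle w,Je\rangle+o(\|w\|).\tag{2.1}$$

Given $u\in E$ and $r>0$, each of the equations

$$\text{(P)}\quad u=y+rJ^{-1}a,\qquad\qquad\text{(Q)}\quad Ju=Jy+ra$$

has exactly one solution $(y,a)\in A$, which we call the *pair of* $(u,r)$. Its first component is the resolvent $P_ru$ or $Q_ru$, respectively. We have $a=0$ if and only if $u\in Z$. The *cut* of a pair is

$$H(y,a)=\{v\in E:\langle y-v,a\rangle\ge0\}.$$

It contains $Z$, and for $a\neq0$,

$$\operatorname{dist}(x,H(y,a))\ge\langle x-y,a\rangle/\|a\|.\tag{2.2}$$

In Theorem 1.1, $C_{n+1}=C_n\cap H(y_n,a_n)$, where $(y_n,a_n)$ is the pair of $(u_n,r_n)$ of type (P). Using pairs of type (Q) instead gives the procedure of type (Q). Theorem 1.1 remains true for it when the norm is Fréchet differentiable [5, Theorem 4.3].

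For $z\in Z$, put

$$N(z)=\{b\in E^*:\langle v-z,b\rangle\le0\ \text{for all }v\in Z\},\qquad F(z)=\operatorname{span}N(z),$$

and let $L(z)\subset E$ be the annihilator of $F(z)$. A pair $(y,a)\in A$ is *tight* at $z$ if $\langle y-z,a\rangle=0$, and *slack* at $z$ otherwise. A tight pair has $a\in N(z)$. The cut of a slack pair contains $z$ in its interior. We call $A$ *locally tight* at $z$ if all pairs near $(z,0)$ are tight at $z$. Thus (T) means local tightness together with $\dim F(z)<\infty$.

The next lemma is standard; compare [1].

**Lemma 2.1.** *The following hold for type (P).*

- (i) *If $(y,a)$ is the pair of $(u,r)$, then $r\|a\|=\|u-y\|\le\|u-v\|$ for all $v\in H(y,a)$.*
- (ii) *$P_r$ is continuous.*

*Proof.* Part (i) follows from $\langle u-v,a\rangle\ge\langle u-y,a\rangle=\|u-y\|\|a\|$.

For (ii), let $u^k\to u$, $w^k=u^k-P_ru^k$, and $w=u-P_ru$. Monotonicity gives

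$$\langle u^k-u,Jw^k-Jw\rangle\ge\langle w^k-w,Jw^k-Jw\rangle\ge(\|w^k\|-\|w\|)^2+\|w^k\|\|w\|-\langle w^k,Jw\rangle.$$

Hence $\{w^k\}$ is bounded, $\|w^k\|\to\|w\|$, and $\langle w^k,Jw\rangle\to\|w\|^2$. By strict convexity, $w$ is the only weak cluster point. The Kadec–Klee property gives $w^k\to w$. □

**Lemma 2.2.**

- (i) *In a run of type (P) or (Q), if $u_n\in Z$ for some $n\ge2$, then $D_{n+1}=\emptyset$.*
- (ii) *In a run of type (P), if $D_k=\emptyset$, then $x_k=u_{k-1}=P_Zx_0$.*
- (iii) *If $C$ is the intersection of finitely many cuts $H(y_i,a_i)$ and $P_Cx=z\in Z$, then $J(x-z)$ is a nonnegative combination of those $a_i$ whose pairs are tight at $z$.*

*Proof.* (i) Since $u_n\in C_n$ and $\|x_0-u_n\|\le\|x_0-x_n\|$, we have $u_n=x_n$. Also $C_{n+1}=C_n$, so $D_{n+1}=\{x_n\}\setminus\{u_n\}=\emptyset$.

(ii) We always have $x_k\in D_k\cup\{u_{k-1}\}$. Hence $x_k=u_{k-1}\in Z$ by Theorem 1.1, and $Z\subset C_k$ gives $x_k=P_Zx_0$.

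(iii) Suppose that $\langle h,a_i\rangle\le0$ for all the tight pairs. Then $z+th\in C$ for small $t>0$, so $\langle h,J(x-z)\rangle\le0$. Now apply Farkas' lemma. □

## 3. Termination theorems for the resolvents of Type (P)

In this section pairs and runs are of type (P), unless stated otherwise. The first three lemmas give the sufficiency of (T).

**Lemma 3.1.** *Let $(y,a)\in A$ be tight at $z\in Z$.*

- (i) *$(z+t(y-z),ta)\in A$ for $0\le t\le1$.*
- (ii) *If $A$ is locally tight at $z$, there is $\delta>0$, independent of $(y,a)$, such that*
$$(z+t(y-z)+\ell,\ ta)\in A$$
*whenever $t\ge0$, $\ell\in L(z)$, and $\|t(y-z)+\ell\|+t\|a\|\le\delta$.*

*Proof.* We may assume $z=0$. For $(v,b)\in A$, the function $t\mapsto\langle v-ty,b-ta\rangle$ is affine and is nonnegative at $0$ and $1$. Maximality gives (i).

For (ii), use Lemma 2.1 to choose $\delta$ such that the pair of $(u,1)$ is tight whenever $\|u\|\le\delta$. Let $(y',a')$ be this pair for $u=ty+\ell+J^{-1}(ta)$. Both pairs are tight, and $a,a'$ vanish on $\ell$. Therefore

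$$-\langle J^{-1}a'-J^{-1}(ta),a'-ta\rangle=\langle y'-ty-\ell,a'-ta\rangle=t\langle y'-y,a'-a\rangle\ge0.$$

Strict monotonicity yields $a'=ta$, and then $y'=ty+\ell$. □

**Lemma 3.2.** *Suppose that (T) holds at every zero in an open set $O$, and let $z\in Z\cap O$. There are $K>0$ and a finite family $\mathcal F$ of subspaces of $F(z)$ such that every pair $(y,a)$ tight at $z$ can be assigned an $F\in\mathcal F$ with*

$$a\in F,\qquad|\langle y-z,b\rangle|\le K\|a\|\|b\|\quad\text{for all }b\in F.$$

*Proof.* We use induction on $\dim F(z)$. The case of dimension zero is trivial.

Write $E=M\oplus L(z)$ with $\dim M<\infty$. Take $\delta$ as in Lemma 3.1, so small that the closed $\delta$-ball about $z$ lies in $O$. Put $\Sigma=\{v\in M:\|v\|=\delta/2\}$.

Suppose that $v\in\Sigma$ and $z'=z+v\in Z$. Lemma 3.1(ii), applied to $(z',0)$, gives $z+2v\in Z$. Hence every element of $N(z')$ vanishes on $v$ and belongs to $N(z)$. Since $v\notin L(z)$, the space $F(z')$ is a proper subspace of $F(z)$. So the induction hypothesis applies at $z'$.

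The set $\Sigma$ is compact, the graph of $A$ is closed, and $A$ is locally tight at each such $z'$. Consequently there are finitely many such points $z_j$, possibly none, and $\eta\in\,]0,\delta/2]$ with this property: every $(y,a)\in A$ with $y\in z+\Sigma$ and $\|a\|\le\eta$ is tight at some $z_j$. Let $\mathcal F$ consist of $F(z)$ and the families belonging to the $z_j$. Let $K$ be the largest of their constants and $\delta/(2\eta)$.

Now let $(y,a)$ be tight at $z$, and write $y-z=v+\ell$ with $v\in M$ and $\ell\in L(z)$. If $\|v\|\le\delta\|a\|/(2\eta)$, take $F=F(z)$.

Otherwise put $t=\delta/(2\|v\|)$, so that $t\|a\|<\eta$. By Lemma 3.1(ii), $(z+tv,ta)\in A$, and this pair is tight at some $z_j$. Induction gives $F\in\mathcal F$ with $ta\in F\subset F(z_j)$ and

$$|\langle z+tv-z_j,b\rangle|\le Kt\|a\|\|b\|\qquad(b\in F).$$

Every $b\in F$ vanishes on $z-z_j$ and on $\ell$. Dividing by $t$ finishes the proof. □

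We record a consequence for runs of either type. Let $m\ge n+2$. Suppose that the $n$th and $m$th pairs are tight at $z$, are assigned the same $F$, and have $a_n,a_m\ne0$. Put $\nu_i=a_i/\|a_i\|$. Since $u_m\in C_{m-1}\subset H(y_n,a_n)$, we have $\langle u_m-z,\nu_n\rangle\le0$. Thus

$$\langle u_m-y_m,\nu_n\rangle\le-\langle y_m-z,\nu_n-\nu_m\rangle\le K\|a_m\|\,\|\nu_n-\nu_m\|.\tag{3.1}$$

This lets us apply the usual compactness argument for cutting planes [8] to the unit normals.

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, let $r_*>0$. There are a neighborhood $U$ of $z$ and an integer $n_0$ such that every run with $r_n\ge r_*$ has at most $n_0$ indices with $u_n\in U\setminus Z$.*

*Proof.* By Lemma 2.1(i), we can choose $U$ so that the pair of $(u,r)$ is tight at $z$ whenever $u\in U$ and $r\ge r_*$. The left side of (3.1) is at least $r_m\|a_m\|(1-\|\nu_n-\nu_m\|)$. So (3.1) implies

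$$\|\nu_n-\nu_m\|\ge r_*/(K+r_*).$$

Partition the unit sphere of each $F\in\mathcal F$ into finitely many pieces of smaller diameter. Two indices with the same $F$ and the same piece are consecutive, so each piece accounts for at most two indices. □

We turn to necessity. The next lemma uses the fact that $D_{n+1}$ is taken inside $C_n$, which is known before $u_n$ is chosen.

Fix $x_0\in E$, sets $R_n\subset\,]0,\infty[$ of permitted parameters, and a family $\mathcal H$ of cuts. Call $w$ an *$n$-target* if $\|x_0-w\|<1$ and there are $u^k\to w$ and $\rho_k\in R_n$ such that the cuts $H^k$ of the pairs of $(u^k,\rho_k)$ satisfy

$$H^k\in\mathcal H,\qquad\liminf_k\operatorname{dist}(x_0,H^k)\ge1.$$

**Lemma 3.4.** *Consider type (P) or (Q). Suppose that, for every $n$, the interior of every finite intersection of members of $\mathcal H$, including $E$, contains infinitely many $n$-targets. Then some run with anchor $x_0$ and $r_n\in R_n$ is not stopped.*

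*In particular, this holds if $\mathcal H$ consists of the cuts of the pairs slack at a zero $z$ with $\|x_0-z\|=1$, and for every $n$ there are $n$-targets arbitrarily near $z$.*

*Proof.* Suppose that $u_1,\dots,u_{n-1}$ have been chosen with cuts in $\mathcal H$, and that $\operatorname{int}D_n$ contains an $n$-target $w_n$. This is true for $n=1$.

First choose an $(n+1)$-target $w_{n+1}\in\operatorname{int}C_n$ different from $w_n$. Then take $(u_n,r_n)$ so far along the sequence defining $w_n$ that $u_n\in D_n$, $u_n\ne w_{n+1}$, and its cut $H$ satisfies $\operatorname{dist}(x_0,H)>\|x_0-w_{n+1}\|$. Since $\|x_0-x_{n+1}\|\ge\operatorname{dist}(x_0,H)$, we get $w_{n+1}\in\operatorname{int}D_{n+1}$, and the induction continues.

For the last assertion, note that $z$ is interior to every member of $\mathcal H$ and is not itself a target. □

**Lemma 3.5.** *Fix $\{r_n\}$ with $\liminf_n r_n>0$, and suppose that every run with these parameters is stopped. Then $\dim F(z)<\infty$ for all $z\in Z$.*

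*Proof.* Suppose $\dim F(z)=\infty$. The set

$$X=\{x:\|x-z\|=\operatorname{dist}(x,Z)\}=z+J^{-1}N(z)$$

is closed. If $C$ is a finite intersection of cuts $H(y_i,a_i)$, then $\{x\in X:P_Cx\notin Z\}$ is dense in $X$. Indeed, if $x\in X$ and $P_Cx\in Z$, then $P_Cx=z$, so $J(x-z)\in G:=\operatorname{span}\{a_i\}$ by Lemma 2.2(iii). Choose $b\in N(z)\setminus G$. The points $x'=z+J^{-1}(J(x-z)+\varepsilon b)\in X$ tend to $x$ as $\varepsilon\downarrow0$ and satisfy $J(x'-z)\notin G$.

We construct points $u_n$ and nonempty relatively open sets $U_n\subset X$ such that, for every anchor $x\in U_n$, the points $u_1,\dots,u_n$ begin a run and

$$\operatorname{dist}(x,C_n)<\operatorname{dist}(x,C_{n+1}).$$

The sets $C_n$ do not depend on the anchor. Start with $u_1\in X\setminus\{z\}$ and $U_1=X\setminus C_2$, which contains $u_1$.

Given $U_n$, choose $x\in U_n$ with $\xi:=P_{C_{n+1}}x\notin Z$. By Lemma 2.1, the cut of $(u,r_{n+1})$ misses $\xi$ whenever $u$ is near $\xi$. Choose such a point $u_{n+1}\ne u_n$ on the open segment between $P_{C_n}x$ and $\xi$. Then $u_{n+1}\in C_n$ and

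$$\|x-u_{n+1}\|<\operatorname{dist}(x,C_{n+1})<\operatorname{dist}(x,C_{n+2}).$$

These inequalities persist on a relative neighborhood $U_{n+1}$ of $x$, which we choose with $\overline{U_{n+1}}\subset U_n$ and diameter at most $1/n$.

By completeness, $\bigcap_nU_n$ contains a point. With this anchor the run is not stopped, a contradiction. □

**Lemma 3.6.** *Under the assumption of Lemma 3.5, suppose that $A$ fails to be locally tight at some zero. Then there are $z\in Z$, a unit vector $e$, and pairs $(y^k,a^k)$ slack at $z$ such that*

$$(y^k,a^k)\to(z,0),\qquad e^k:=J^{-1}a^k/\|a^k\|\to e,\qquad P_Z(z+e)=z.\tag{3.2}$$

*Proof.* We first show that local tightness fails at a zero with $N(z)\ne\{0\}$. Suppose not, and let it fail at $z_0$, where $N(z_0)=\{0\}$. Since $Ay=\{0\}$ on $\operatorname{int}Z$, we have $z_0\notin\operatorname{int}Z$. In particular $Z\ne E$, and projecting an outside point gives a zero $z'$ with $N(z')\ne\{0\}$. By Lemmas 3.1(ii) and 3.5, $Z$ contains a ball of the finite-codimensional affine space $z'+L(z')$. Moreover, $Z$ lies in no closed hyperplane, because $N(z_0)=\{0\}$. So the convex set $Z$ has an interior point. Separation now gives $N(z_0)\ne\{0\}$, a contradiction.

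Fix, then, a zero $z$ with $N(z)\ne\{0\}$ and slack pairs $(y^k,a^k)\to(z,0)$. Put $\nu^k=a^k/\|a^k\|$. Lemma 2.2, applied to an anchor other than $z$ that projects onto $z$, gives a tight pair $(\bar y,\bar a)$ with $\bar a\ne0$. Put $\bar\nu=\bar a/\|\bar a\|$.

If a subsequence of $\{\nu^k\}$ tends to $-\bar\nu$, then $e^k$ converges along it. Otherwise the segments $[\nu^k,\bar\nu]$ eventually have distance at least some $c>0$ from the origin. Separation gives unit vectors $h^k$ with $\langle h^k,\nu^k\rangle\ge c$ and $\langle h^k,\bar\nu\rangle\ge c$. Consider the broken line with vertices

$$y^k+J^{-1}a^k,\qquad z+c^{-1}\bigl(\|y^k-z\|+k^{-1}\bigr)h^k,\qquad z+k^{-1}(\bar y-z+J^{-1}\bar a).$$

Its first segment misses $H(y^k,a^k)$, and its second misses $H(\bar y,\bar a)$. So it misses $Z$, and it shrinks to $z$ as $k\to\infty$.

The pair of $(u,1)$ is slack at the first vertex. It is tight at the last vertex by Lemma 3.1(i). By continuity there is a first point on the line where it is tight. At that point the continuous function $(u-P_1u)/\|u-P_1u\|$ takes a value in

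$$J^{-1}\{b\in N(z):\|b\|=1\},$$

which is compact by Lemma 3.5. A slightly earlier point gives a slack pair whose direction is within $1/k$ of this set. Replace $(y^k,a^k)$ by this pair and pass to a subsequence.

In both cases $e^k\to e$ for some $e$. Letting $k\to\infty$ in $\langle v-y^k,Je^k\rangle\le0$ for $v\in Z$ gives $P_Z(z+e)=z$. □

**Theorem 3.7.** *Let $E$ and $A$ be as in Theorem 1.1. The following are equivalent.*

- (a) *The procedure of type (P) is always stopped.*
- (b) *Condition (T) holds at every zero of $A$.*

*If $\dim E<\infty$, they are also equivalent to the following.*

- (c) *For all $R,r_*>0$ there is $n_0$ such that every run with $\|x_0\|\le R$ and $r_n\ge r_*$ is stopped within $n_0$ steps.*

*Proof.* Assume (b). In a run that is not stopped, $u_n\to P_Zx_0$ by Theorem 1.1, and $u_n\notin Z$ for $n\ge2$ by Lemma 2.2(i). This contradicts Lemma 3.3. So (a) holds.

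Assume (a), and suppose that (b) fails. Lemmas 3.5 and 3.6 give (3.2). Put $x_0=z+e$ and $R_n=[1,\infty[$. For $0<t<1$, the pair of $(y^k+te^k,\ t/\|a^k\|)$ is $(y^k,a^k)$, and the parameter is at least $1$ for large $k$. By (2.2),

$$\operatorname{dist}(x_0,H(y^k,a^k))\ge\langle z+e-y^k,Je^k\rangle\to1.\tag{3.3}$$

Thus $z+te$ is an $n$-target for every $n$, with $\mathcal H$ the cuts of the pairs slack at $z$. Lemma 3.4 contradicts (a).

Finally, let $\dim E<\infty$. Clearly (c) implies (a). Assume (b). For $n\ge2$ we have $\|x_0-u_n\|\le\operatorname{dist}(x_0,Z)$, so these $u_n$ lie in a compact ball $B$ depending only on $R$ and $Z$. Each point of $B\cap Z$ has a neighborhood as in Lemma 3.3.

If $v\in B\setminus Z$, there is $c>0$ such that $\|u-P_ru\|>2c$ whenever $\|u-v\|\le c$ and $r\ge r_*$. Otherwise closedness of $A$ would give $0\in Av$. By Lemma 2.1(i), $\|u_m-u_n\|\ge\|u_n-y_n\|$ for $m\ge n+2$. So at most two indices have $\|u_n-v\|\le c$.

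A finite cover of $B$ now bounds the number of indices with $u_n\notin Z$. Lemma 2.2(i) gives (c). □

The proof of necessity used large parameters, and Example 7.2 shows that this cannot be avoided in general. It can be avoided in two important cases.

**Theorem 3.8.** *Let $E$ and $A$ be as in Theorem 1.1. Suppose that $A=\partial f$ for a proper lower semicontinuous convex function $f$, or that $Z$ is a singleton. Fix any positive $\{r_n\}$ with $\liminf_nr_n>0$. Then every run of type (P) with these parameters is stopped if and only if (T) holds at every zero.*

*Proof.* Only necessity remains. Suppose that all these runs are stopped and that (T) fails somewhere. Lemmas 3.5 and 3.6 give (3.2). Put $\nu=Je$, $x_0=z+e$, and $R_n=\{r_n\}$. Targets refer to the cuts of the pairs slack at $z$.

*Subdifferentials.* If $(y,a)$ is tight at $z$, the subgradient inequality gives $y\in Z$ and $a\in\partial f(z)$. This is the paramonotonicity of $\partial f$; see [6]. By Lemma 2.2 and convexity of $\partial f(z)$, we have $s\nu\in\partial f(z)$ for all small $s>0$.

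Fix $n$ and a small $t>0$, so that $P_{r_n}(z+te)=z$. Let $(\hat y^k,\hat a^k)$ be the pair of $(u^k,r_n)$, where $u^k=y^k+te^k$. By continuity, $\hat y^k\to z$ and $u^k-\hat y^k\to te$. Hence the analogue of (3.3) holds for these pairs.

They are slack as soon as $\rho:=t/\|a^k\|\ge r_n$. Indeed, if one were tight, then $\hat y^k\in Z$, so $(\hat y^k,(r_n/\rho)\hat a^k)$ would be a tight element of $\partial f$. It would be the pair of $(u^k,\rho)$, which is the slack pair $(y^k,a^k)$. Therefore $z+te$ is an $n$-target, and Lemma 3.4 gives a contradiction.

*A unique zero.* Translate so that $z=0$. Then $N(0)=E^*$, so $\dim E<\infty$. By Lemma 2.2, the second components of the tight pairs generate $E^*$ as a convex cone. Hence there are $c>0$ and finitely many tight pairs $(\bar y_i,\bar a_i)$ with $\max_i\langle y,\bar a_i\rangle\ge c\|y\|$ for all $y$. Monotonicity gives $\langle y,\bar a_i\rangle\le\langle y-\bar y_i,a\rangle$ for $(y,a)\in A$. So for some $K>0$,

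$$\|y\|\le K\|a\|\qquad\text{if }(y,a)\in A\text{ and }\|a\|\le c/2.\tag{3.4}$$

Every $b$ with $\|b\|\le c/4$ is in the range of $A$. To see this, solve $\varepsilon Jy+a=b$ with $(y,a)\in A$. Since $\langle y,a\rangle\ge0$, we get $\varepsilon\|y\|\le\|b\|$ and $\|a\|\le c/2$. Now let $\varepsilon\downarrow0$ and use (3.4).

Suppose first that some pair $(\bar y,\bar s\nu)$ with $\bar s>0$ is tight. Fix $n$ and $0<s<\min\{\bar s,c/4\}$, and choose $\hat y^k\in A^{-1}(sJe^k)$. For large $k$, monotonicity gives $\langle\hat y^k,Je^k\rangle\ge\langle y^k,Je^k\rangle>0$, so these pairs are slack. Along a subsequence $\hat y^k\to y\in A^{-1}(s\nu)$, and

$$0\le\langle y,\nu\rangle\le\langle\bar y,\nu\rangle=0.$$

Thus $\langle e-\hat y^k,Je^k\rangle\to1$, while $\hat y^k+r_nse^k\to w:=y+r_nse$. We have $\|w\|\le(K+r_n)s$ and $\langle w,\nu\rangle=r_ns$. By (2.1) and (2.2), $w$ is an $n$-target for small $s$. Lemma 3.4 gives a contradiction.

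Suppose instead that every pair $(y,s\nu)$ with $s>0$ is slack. Put $r_*=\inf_nr_n$ and $\kappa=(1+r_*/K)^{1/2}$. On $[0,c/4]$, the map

$$s\mapsto\{\langle y,\nu\rangle+r_ns:y\in A^{-1}(s\nu)\}$$

has a compact graph and nonempty interval values, and its value at $0$ is $\{0\}$. It therefore takes every value in $]0,r_*c/4]$. Starting from a small $\tau_1>0$, choose recursively $(y_n,s_n\nu)\in A$ with $s_n>0$ and

$$\gamma_n:=\langle y_n,\nu\rangle>0,\qquad\gamma_n+r_ns_n=\tau_n,\qquad\tau_{n+1}:=\kappa\gamma_n.$$

By (3.4), $\tau_n\ge\kappa^2\gamma_n$. So $\tau_{n+1}\le\tau_n/\kappa$, and the recursion can be continued.

Put $u_n=y_n+r_ns_ne$. Then

$$\langle u_n,\nu\rangle=\tau_n,\qquad\|u_n\|\le(1+K/r_*)\tau_n,\qquad C_{n+1}=\{v:\langle v,\nu\rangle\le\gamma_n\}.$$

The $u_n$ are distinct, and $u_{n+1}\in C_n$ because $\tau_{n+1}\le\gamma_{n-1}$ for $n\ge2$. If $\tau_1$ is small enough, (2.1) gives

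$$\|e-u_{n+1}\|\le1-\tau_{n+1}/\kappa=1-\gamma_n\le\operatorname{dist}(e,C_{n+1})$$

for all $n$. This run is not stopped, a contradiction. □

## 4. Termination theorem for the resolvents of Type (Q)

Let $E=\ell_p^d$, that is, $\mathbb R^d$ with the $p$-norm, where $1<p<\infty$. Put $q=p/(p-1)$. For $v\ne0$ we have $(Jv)_i=\|v\|^{2-p}|v_i|^{p-1}\operatorname{sgn}v_i$.

**Lemma 4.1.** *Let $p\ge2$.*

- (i) *$\langle u-y,Ju-Jy\rangle\ge\|Ju-Jy\|^2/(p-1)$ for all $u,y\in E$.*
- (ii) *If $u^k\ne y^k$ and $(u^k-y^k)/\|u^k-y^k\|\to e$, then $\langle e,Ju^k-Jy^k\rangle>0$ for all large $k$.*

*Proof.* Part (i) is the known strong monotonicity, with constant $q-1$, of the duality mapping of $\ell_q$ for $1<q\le2$; see [16].

Part (ii) is trivial for $p=2$, so let $p>2$. It suffices to obtain the inequality along a further subsequence of any subsequence. By homogeneity we may assume that $\max\{\|u^k\|,\|y^k\|\}=1$, $u^k\to u$, and $y^k\to y$. If $u\ne y$, the claim follows from strict monotonicity.

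Let $u=y$. Near this unit vector $J$ is continuously differentiable, so $(Ju^k-Jy^k)/\|u^k-y^k\|\to J'(y)e$. The Cauchy–Schwarz inequality gives

$$\langle e,J'(y)e\rangle=(p-1)\sum_i|y_i|^{p-2}e_i^2-(p-2)\langle e,Jy\rangle^2\ge\sum_i|y_i|^{p-2}e_i^2.$$

If the last sum is positive, we are done. Otherwise $y_i=0$ whenever $e_i\ne0$. For such $i$, the function $g_i(v)=v_i\|v\|^{-(p-2)/(p-1)}$ is continuously differentiable near $y$, and $g_i'(y)e=e_i$. Hence $g_i(u^k)-g_i(y^k)$ eventually has the sign of $e_i$. Since $(Jv)_i$ is a strictly increasing function of $g_i(v)$, we get $e_i(Ju^k-Jy^k)_i>0$. Summing over these $i$ gives (ii). □

**Theorem 4.2.** *Let $E=\ell_p^d$ with $d\ge2$.*

- (i) *Let $2\le p<\infty$, and let $A$ be maximal monotone with a zero. The procedure of type (Q) is always stopped if and only if (T) holds at every zero.*
- (ii) *If $1<p<2$, there is an affine maximal monotone operator that has zeros and satisfies (T) at each of them, but has a run of type (Q) with $r_n\ge1$ that is not stopped.*

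*Proof.* (i) Assume (T), and suppose that a run is not stopped. Then $u_n\to z\in Z$ and $a_n\ne0$ for $n\ge2$. By Lemma 4.1(i),

$$\langle u_n-z,a_n\rangle\ge\langle u_n-y_n,a_n\rangle\ge r_n\|a_n\|^2/(p-1).$$

So $r_na_n\to0$ and $(y_n,a_n)\to(z,0)$. Put

$$e_n=\frac{u_n-y_n}{\|u_n-y_n\|},\qquad\nu_n=\frac{a_n}{\|a_n\|},\qquad\lambda_n=\frac{\|a_n\|}{\|u_n-y_n\|}.$$

With $r_*=\inf_nr_n$, the same inequality gives

$$1\ge\langle e_n,\nu_n\rangle\ge r_*\lambda_n/(p-1).\tag{4.1}$$

Pass to a subsequence along which the pairs are tight at $z$, are assigned the same $F$ in Lemma 3.2, and satisfy $(e_n,\nu_n,\lambda_n)\to(e,\nu,\lambda)$. Dividing (3.1) by $\|u_m-y_m\|$ and letting $m\to\infty$, we obtain

$$\langle e,\nu_n\rangle\le K\lambda\|\nu_n-\nu\|.$$

By Lemma 4.1(ii) the left side is eventually positive, so $\lambda>0$. Letting $n\to\infty$ gives $\langle e,\nu\rangle\le0$, contrary to (4.1).

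Conversely, suppose that there are pairs $(y^k,a^k)\to(z,0)$ slack at $z$. We may assume that $\nu^k=a^k/\|a^k\|\to\nu$. Put $x_0=z+J^{-1}\nu$ and $R_n=[1,\infty[$. For $t>0$, $(y^k,a^k)$ is the pair of type (Q) of

$$\bigl(J^{-1}(Jy^k+t\nu^k),\ t/\|a^k\|\bigr).$$

These points tend to $w(t)=J^{-1}(Jz+t\nu)$, and the cuts satisfy (3.3).

Choose $t_j\downarrow0$ so that $(w(t_j)-z)/\|w(t_j)-z\|$ converges to some $h$. Lemma 4.1(ii) gives $\langle h,\nu\rangle>0$. By (2.1), $\|x_0-w(t_j)\|<1$ for large $j$. So there are targets arbitrarily near $z$, and Lemma 3.4 gives a run that is not stopped.

(ii) Define $Av=(-v_2,v_1-1,0,\dots,0)$. This operator is maximal monotone, and every pair is tight at every zero. All points below lie in the plane of the first two coordinates, and we omit the other coordinates.

Put $x_0=(1,1)$ and $R_n=[1,\infty[$. For $t,\theta>0$, the pair $y=(1+t,t\theta)$, $a=t(-\theta,1)$ has the cut

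$$H_\theta=\{v:v_2\le\theta(v_1-1)\},\qquad\operatorname{dist}(x_0,H_\theta)=(1+\theta^q)^{-1/q}.$$

Let $\mathcal H=\{H_\theta:\theta>0\}$, and choose $\beta$ with $p-1<\beta<\min\{1,p(p-1)\}$. For $0<t<1$, use the parameter $r=t^{\beta-1}\ge1$. As $\theta\downarrow0$, the point $J^{-1}(Jy+ra)$ tends to $w(t):=J^{-1}(1+t,t^\beta)$. As $t\downarrow0$,

$$w(t)=\bigl(1+t+o(t),\ t^\gamma+o(t^\gamma)\bigr),\qquad\gamma=\frac{\beta}{p-1}\in\,]1,p[.$$

Since $\gamma<p$, we have $\|x_0-w(t)\|^p=1-pt^\gamma+o(t^\gamma)<1$. So $w(t)$ is an $n$-target for all $n$ when $t$ is small. Since $\gamma>1$, it lies in the interior of any given finite intersection of sets $H_\theta$ when $t$ is small. Lemma 3.4 applies. □

## 5. Termination theorem for the resolvents of Type (R)

Let $B\subset E^*\times E$ be maximal monotone with a zero. The procedure of type (R) in [5, Theorem 5.1] is

$$\begin{aligned}
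y_n&=(I+r_nBJ)^{-1}u_n,\\
C_{n+1}&=\{v\in C_n:\langle u_n-y_n,Jy_n-Jv\rangle\ge0\},\qquad x_{n+1}=J^{-1}P^*_{JC_{n+1}}Jx_0,\\
u_{n+1}&\in D_{n+1}=\{v\in C_n:\|Jx_0-Jv\|\le\|Jx_0-Jx_{n+1}\|,\ v\ne u_n\},
\end{aligned}$$

where $P^*$ is the metric projection in $E^*$. Condition (T) for $B$ is understood in $E^*$.

**Theorem 5.1.** *Let $E=\ell_p^d$ with $d\ge2$. If $1<p\le2$, the procedure of type (R) is always stopped if and only if $B$ satisfies (T) at every zero. If $2<p<\infty$, this condition is not sufficient, even for affine $B$.*

*Proof.* As observed in [5], $J$ carries the runs of type (R) bijectively onto the runs of type (Q) for $B$ on $E^*=\ell_q^d$. Apply Theorem 4.2. □

## 6. Applications

A closed convex set is *locally polyhedral* if, near each of its points, it coincides with a finite intersection of closed half-spaces.

**Proposition 6.1.** *If (T) holds at every zero, then $Z$ is locally polyhedral. If in addition $\dim E=\infty$, then $Z$ is unbounded.*

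*Proof.* Let $z\in Z$. By Lemma 3.1(ii), the set $Z-z$ coincides near $0$ with the convex cone

$$T=\{t(v-z)+\ell:t\ge0,\ v\in Z,\ \ell\in L(z)\}.$$

Write $E=M\oplus L(z)$, and let $Q$ be a small cube in $M$ centered at $0$. Near each of its points, the compact convex set $(Z-z)\cap Q$ is a cone with that point as vertex. As in Klee [9], each point therefore has a neighborhood containing no other extreme point. By compactness, the set is a polytope. It generates $T\cap M$, so $T=(T\cap M)+L(z)$ is polyhedral.

If $\dim E=\infty$, then $L(z)\ne\{0\}$ for every $z$, and $Z$ has no extreme point. By reflexivity and the Krein–Milman theorem, $Z$ is unbounded. □

**Corollary 6.2.** *Let $E$ be as in Theorem 1.1. Let $f:E\to\,]-\infty,\infty]$ be proper, lower semicontinuous, and convex, with $Z=\operatorname{argmin}f\ne\emptyset$. Fix positive $r_n$ with $\liminf_nr_n>0$. Every run of type (P) for $\partial f$ with these parameters is stopped if and only if both of the following hold.*

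- (i) *$Z$ is locally polyhedral.*
- (ii) *For each $z\in Z$ there is $c>0$ such that $f(v)\ge\min f+c\operatorname{dist}(v,Z)$ for all $v$ near $z$.*

*Proof.* By Theorem 3.8, it suffices to compare these conditions with (T).

Assume (T). Proposition 6.1 gives (i). For $v\notin Z$ near $z$, put $v'=P_Zv$ and $h=(v-v')/\|v-v'\|$. If $c>0$ and the neighborhood are small enough, the pair $(y,a)$ of $(v'+ch,1)$ is tight at $z$. Then $y\in Z$, and $a\in N(y)$ by monotonicity. So $y=P_Z(v'+ch)=v'$ and $cJh\in\partial f(v')$. This gives (ii).

Conversely, assume (i) and (ii). By (i), $\dim F(z)<\infty$. Let $(y,a)\in\partial f$ be near $(z,0)$, with $\|a\|<c$. Then

$$c\operatorname{dist}(y,Z)\le f(y)-\min f\le\|a\|\operatorname{dist}(y,Z),$$

so $y\in Z$ and $a\in N(y)$. By (i), also $2y-z\in Z$. Hence $\langle y-z,a\rangle=0$. □

**Corollary 6.3.** *Let $E$ be finite-dimensional, smooth, and strictly convex. Let $S:E\to E^*$ be linear with $\langle v,Sv\rangle=0$ for all $v$, and let $f$ be a proper polyhedral convex function. If $A=S+\partial f$ has a zero, then every run of type (P) is stopped at $P_Zx_0$, with the uniform bound of Theorem 3.7(c).*

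*Proof.* The operator $A$ is maximal monotone. Let $z\in Z$ and $b_0=-Sz\in\partial f(z)$. If $(y,a)\in A$ is near $(z,0)$, then $b=a-Sy\in\partial f(y)$ is near $b_0$. The map $\partial f$ has only finitely many values, all closed, so $b_0\in\partial f(y)$. Polyhedrality also gives $\partial f(y)\subset\partial f(z)$.

Thus $b$ and $b_0$ are subgradients at both points, and $\langle y-z,b\rangle=f(y)-f(z)=\langle y-z,b_0\rangle$. It follows that

$$\langle y-z,a\rangle=\langle y-z,S(y-z)+b-b_0\rangle=0.$$

Apply Theorem 3.7 and Lemma 2.2(ii). □

For a matrix $G$, take $S(\xi,\eta)=(-G^{\mathsf T}\eta,G\xi)$. If $f$ is the indicator of a product of simplices, the zeros of $A$ are the equilibria of a matrix game. If $f(\xi,\eta)=c^{\mathsf T}\xi-g^{\mathsf T}\eta$ on the nonnegative orthant and $f=\infty$ elsewhere, they are the primal–dual solutions of

$$\min\{c^{\mathsf T}\xi:G\xi\ge g,\ \xi\ge0\}.$$

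No uniqueness or strict complementarity is required. The choice $u_n=x_n$, with $x_1=x_0$, is permitted until a zero is reached. So the shrinking projection method with exact projections also terminates on these problems.

## 7. Examples

**Example 7.1.** In the Euclidean plane, let $Av=(-v_2,v_1)$. By Corollary 6.3 the procedure is always stopped. The resolvents are invertible linear maps, so the proximal point algorithm never reaches the zero from any other point.

Conversely, let $f$ be the indicator of the closed unit disc. The proximal point algorithm terminates in one step. By Corollary 6.2, for every admissible parameter sequence some run with allowable ranges is not stopped.

Finally, for $f=\|\cdot\|$ on $E$, Corollary 6.2 shows that the procedure of type (P) is always stopped if and only if $\dim E<\infty$. The case $E=\mathbb R$ is the operator of [5, Example 7.2].

**Example 7.2.** We show that Theorem 3.8 does not extend to all operators. Let $g(t)=0$ for $t\le0$. For $t>0$, let $g$ be the piecewise affine interpolant of $t^2$ at the points $2^j$, $j\in\mathbb Z$. Then $g$ is convex, and $t^2\le g(t)\le9t^2/8$ for $t\ge0$. In the Euclidean plane, put $W=\{(t,h):h\le-g(t)\}$, and consider the pairs

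1. $(v,0)$ with $v\in W$;
2. $\bigl((\tau,-g(\tau)),\sigma(\gamma,1)\bigr)$ with $\tau>0$, $\gamma\in\partial g(\tau)$, and $0<\sigma\le\tau^3/4$;
3. $\bigl((t,0),(0,s)\bigr)$ with $s\ge\max\{t,0\}^3$.

Kinds 1 and 2 belong to the normal cone operator of $W$. Kinds 1 and 3 belong to that of the lower half-plane. Monotonicity between kinds 2 and 3 means

$$\sigma\bigl(g(\tau)+\gamma(t-\tau)\bigr)\le sg(\tau).$$

Since $\gamma\tau\ge3g(\tau)/2$, the left side is nonpositive for $t\le\tau/3$. For $t>\tau/3$ it is at most $9\tau^3t^2/32\le\tau^2t^3\le sg(\tau)$.

Let $A$ be a maximal monotone extension of these pairs. Their cuts intersect in $W$, so $Z=W$. Pairs of kind 2 are slack at $0$ and approach $(0,0)$, so (T) fails at $0$.

Nevertheless, every run with bounded parameters is stopped. Let $z\in W\setminus\{0\}$. Near $(z,0)$, the graph of $A$ contains the normal cone operator of $W$, and hence equals it by uniqueness of resolvents. Since $W$ is polyhedral near $z$, condition (T) holds there. By Lemma 3.3, a run that is not stopped must therefore converge to $0$.

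Its anchor is then $(0,c)$ with $c\ge0$. For $n\ge2$, the nonzero point $u_n=(t_n,h_n)$ satisfies $t_n^2+h_n^2\le2ch_n$, so $c>0$ and $h_n>0$. Since $t_n\to0$ and $\{r_n\}$ is bounded, eventually $h_n/r_n\ge|t_n|^3$. The pair is then of kind 3, and its cut is the lower half-plane. So $x_{n+1}=0$ and $D_{n+2}\subset\{0\}$. By Lemma 2.2(i), the run is stopped after all.

## 8. Conclusions

For type (P), condition (T) decides whether the procedure is always stopped, in every space covered by Theorem 1.1. For convex minimization it amounts to local weak sharpness together with a locally polyhedral solution set. It also holds for finite-dimensional polyhedral saddle problems on which the proximal point algorithm need not terminate.

In $\ell_p^d$ with $d\ge2$, the same criterion governs type (Q) exactly when $p\ge2$, and type (R) exactly when $p\le2$. We have not characterized termination for these two types in other spaces. The bound in Theorem 3.7(c) comes from compactness, and we make no claim that it is polynomial.
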